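\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Mod}{\mathcal{N}}
\newcommand{\Mart}{\mathcal{M}}
\newcommand{\Exp}{\mathscr{E}}
\newcommand{\sint}{\bm{\cdot}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
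\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Monotone mean--variance portfolios under an unknown law]{Monotone mean--variance portfolios when the law of returns is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor with monotone mean--variance (MMV) utility knows only that the law of returns belongs to a given compact family. Returns form a random walk or a L\'evy process, and the market may be incomplete. The candidate laws are locally equivalent to a martingale law, and returns and likelihood ratios have moments of all orders. A trading rule is called safe if under no candidate does its utility become exponentially negative in the horizon. We construct one safe rule whose utility grows at the highest safe exponential rate under every candidate simultaneously, and we identify this rate as the unique fixed point of an explicit contraction. The rate is positive whenever there is a risk premium. For classical mean--variance utility the corresponding rate is zero as soon as the family is connected and contains a martingale law. In the Black--Scholes model with unknown Sharpe ratio $\theta\in[0,1]$, the common full-information rate $\theta^2$ falls to $\theta^2/8$ for MMV utility and to $0$ for classical mean--variance utility.
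\end{abstract}
\maketitle

\section{Introduction}

Take a Black--Scholes stock whose Sharpe ratio $\theta$ is a constant in $[0,1]$. An investor who knows $\theta$ and trades until time $T$ reaches the mean--variance utility $(\e^{\theta^2T}-1)/2$, and she reaches exactly the same value if her utility is made monotone. Now hide $\theta$ from her, and let her insist that her utility must not be exponentially negative, whatever the true value. We shall see that her classical mean--variance utility can then no longer grow exponentially for any $\theta$. Her monotone mean--variance utility can grow at the exponential rate $\theta^2/8$ for all $\theta$ at once, and at no higher rate. Two criteria that give the same value under full information have come exponentially far apart.

To fix terms, the classical mean--variance (MV) utility of wealth $W$ under a law $\P$ is $V^{\P}_{\MV}(W)=\E_\P[W]-\frac12\Var_\P(W)$. The monotone mean--variance (MMV) utility of Maccheroni, Marinacci, Rustichini and Taboga \cite{mmrt} is its smallest monotone majorant. By \cite[Equation~(9)]{cerny}, it can be written as
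\begin{equation}\label{eq:V}
V^\P(W)=\sup_{b\in\R}\Big\{b-\tfrac12-\tfrac12\E_\P\big[((b-W)^+)^2\big]\Big\}.
\end{equation}
\v{C}ern\'y, Ruf and Schweizer \cite{crs} maximize $V^\P$ over dynamic strategies when returns are independent and $\P$ is known. They find that local performance compounds. If increments are also stationary, the maximal utility satisfies $1+2V^\P=\e^{\kappa(\P)T}$, where $\kappa(\P)$ is determined by the local monotone Sharpe ratio. The optimal strategy depends on $\P$, and its initial position is exponentially large in $T$.

Our aim is to find how much of this compounding survives when $\P$ has to be learned from the prices being traded. The difficulty is the variable $b$ in \eqref{eq:V}. For known $\P$ it can be scaled away, which leaves a problem of expected utility. For unknown $\P$, each candidate law selects its own $b$, these values may differ by exponential factors, and the value under one candidate limits the risk that can be taken on behalf of all the others.

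Section~\ref{S:2} sets up the framework (Subsection~\ref{SS:models}). Returns have stationary independent increments, in discrete or continuous time. The candidate laws form a compact family, locally equivalent to a martingale law, and returns and likelihood ratios have all moments. In this setting we show the following.
\begin{enumerate}[(a)]
\item Relative entropies and two local rates, those of a Kelly investor and of an informed MMV investor, define a contraction with a unique fixed point $r^*$ (Subsections~\ref{SS:rates} and \ref{SS:equation}).
\item One trading rule makes MMV utility grow at the rate $r^*$ under every candidate, and no safe rule has a higher rate under any candidate. The rate is positive exactly where there is a risk premium (Subsection~\ref{SS:main}). This is the main result.
\item In complete markets, the fixed point is found from one scalar equation (Subsection~\ref{SS:complete}).
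\item If every model of our framework is a candidate, the best rate is the Chernoff distance to the martingale models, and a universal portfolio in the sense of Cover \cite{cover} attains it (Subsection~\ref{SS:cover}).
\item On a connected family, the rate of the classical MV utility of a rule that is safe for that criterion never exceeds $\min r^*$, however good the true market is (Subsection~\ref{SS:MV}).
\end{enumerate}
Section~\ref{S:3} interprets these results, Section~\ref{S:4} gives examples, Section~\ref{S:5} discusses earlier work, and Section~\ref{S:6} concludes. Proofs are in the appendices.

\section{Portfolio selection under an unknown law}\label{S:2}

\subsection{Models and safe rules}\label{SS:models}
There is a riskless asset with zero interest, and there are $d$ risky assets with cumulative yield $R$, $R_0=0$. The filtration is generated by $R$. We fix a reference law $\Q$ and treat two cases together.
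\begin{itemize}
\item[(D)] $R$ is a random walk, constant between integer times. We write $F$ for the law of $R_1$ and put $c=0$.
\item[(L)] $R$ is a L\'evy process with Gaussian covariance $c$ and L\'evy measure $F$.
\end{itemize}

\begin{assumption}\label{A:1}
Under $\Q$, the variable $R_1$ has moments of all orders, mean zero, and a non-singular covariance matrix.
\end{assumption}

Consider pairs $\nu=(\beta,Y)$ of a row vector $\beta\in\R^d$ and a Borel function $Y>0$ such that
\begin{equation}\label{eq:Y}
\int(Y^p+Y^{-p}-2)\,\d F<\infty,\qquad p\in\N.
\end{equation}
In case (D) we also require $\int Y\d F=1$. Each pair defines a \emph{model}: the law under which $R$ is again of type (D) or (L), with the same $c$, with $YF$ in place of $F$, and with mean
\begin{equation}\label{eq:mean}
m(\nu)=\E_\nu[R_1]=c\beta^\top+\int x(Y(x)-1)F(\d x).
\end{equation}
Let $\Mod$ be the set of models and $\Mart=\{q\in\Mod:m(q)=0\}$ the set of martingale models.

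Write $X_k$ for the path of increments of $R$ over $[k-1,k]$. The following facts are standard; see \cite[Section~33]{sato} for case (L). A model $\nu$ is equivalent to $\Q$ on $\mathscr F_T$, $T\in\N$, with density $\prod_{k\le T}z_\nu(X_k)$, and all real powers of $z_\nu$ are $\Q$-integrable. Up to an additive constant, $\log z_\nu$ is linear in $(\beta,\log Y)$. Hence a normalized product of real powers of such densities is again the density of a model. The relative entropy per unit time of $\nu=(\beta,Y)$ with respect to $q=(\beta',Y')$ is
\begin{equation}\label{eq:H}
H(\nu|q)=\E_\nu\Big[\log\frac{z_\nu}{z_q}\Big]=\frac12(\beta-\beta')c(\beta-\beta')^\top+\int\Big(Y\log\frac{Y}{Y'}-Y+Y'\Big)\d F.
\end{equation}
We abbreviate $H(\nu)=H(\nu|\Q)$. The investor knows that the true law belongs to a family $(\P_\theta)_{\theta\in\Theta}$ in $\Mod$, which need not contain $\Q$.

\begin{assumption}\label{A:2}
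$\Theta$ is a compact metric space. The log-densities $\ell_\theta=\log z_{\P_\theta}$ have versions that are continuous in $\theta$ for every path, and $\ell^*=\sup_\theta|\ell_\theta|$ satisfies $\E_\Q[\e^{p\ell^*}]<\infty$ for all $p$.
\end{assumption}

Both assumptions are in force throughout. The second holds for every finite family, and more generally when $(\beta,\log Y)$ ranges over a compact subset of a finite-dimensional space. This covers Black--Scholes models with unknown drifts, finite-state models with unknown positive probabilities, and Merton's jump-diffusion with unknown drift, jump intensity and mean log-jump, each over a compact parameter set.

A strategy on $[0,T]$ is a predictable $R$-integrable process $\vartheta$ of dollar holdings, with gains $\vartheta\sint R$. It is \emph{admissible} if it is admissible in the sense of \cite{crs} under every candidate, that is, if $\sup_{t\le T}(\vartheta\sint R_t)^-\in L^2(\P_\theta)$ for all $\theta$. We write $\E_\theta$ and $V^\theta$ for $\E_{\P_\theta}$ and $V^{\P_\theta}$.

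\begin{definition}
A \emph{rule} assigns to each horizon $T\in\N$ an admissible strategy, whose terminal gain is denoted $W_T$. The rule is \emph{safe} if $V^\theta(W_T)\ge-\e^{o(T)}$ for each $\theta\in\Theta$. Its \emph{rate} at $\theta$ is
\[
\limsup_{T\to\infty}\frac1T\log\big(1+2V^\theta(W_T)^+\big).
\]
\end{definition}

Safety is a weak requirement. Not trading gives utility $0$, and the term $o(T)$ may depend on $\theta$.

\subsection{Two local rates}\label{SS:rates}
The first rate belongs to the informed MMV investor. For a row vector $\lambda\in\R^d$, let $(\id\wedge1)\circ(\lambda R)$ be the process $\lambda R$ with its jumps capped at $1$. With $\Exp$ denoting the stochastic exponential, define the \emph{cushion}
\[
C^\lambda=\Exp\big(-(\id\wedge1)\circ(\lambda R)\big)_1 .
\]
In case (D) this is $(1-\lambda R_1)^+$. We shall use the following results of \cite{crs}.

\begin{proposition}[{\cite[Propositions 2.6, 2.7, 2.10; Theorems 2.17, 2.23, 2.24]{crs}}]\label{P:crs}
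One has $C^\lambda=(1-\alpha^\lambda\sint R_1)^+$ for the strategy $\alpha^\lambda=\lambda\Exp(-(\id\wedge1)\circ(\lambda R))_-$. For $\P\in\Mod$, the function $\lambda\mapsto\E_\P[(C^\lambda)^2]$ attains its minimum $\e^{-\kappa(\P)}$ at some $\hat\lambda$, and the following hold.
\begin{enumerate}[(1)]
\item Over strategies admissible under $\P$, the minimum of $\E_\P[((1-\vartheta\sint R_T)^+)^2]$ is $\e^{-\kappa(\P)T}$, and the maximum of $1+2V^\P(\vartheta\sint R_T)$ is $\e^{\kappa(\P)T}$.
\item The density $Z=C^{\hat\lambda}/\E_\P[C^{\hat\lambda}]$ satisfies $\E_\P[Z^2]=\e^{\kappa(\P)}$, and $R$ is a martingale on $[0,1]$ under $Z\,\d\P$.
\end{enumerate}
\end{proposition}

The martingale property in (2) uses square integrability of $R$. This makes the local utility of \cite{crs} differentiable, so that the first-order condition of \cite[Theorem~2.24]{crs} holds, and it turns the resulting $\sigma$-martingale into a martingale.

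Throughout, $w$ denotes a finitely supported probability measure on $\Theta$. Put $\ell_w=\int\ell_\theta\,w(\d\theta)$ and
\begin{equation}\label{eq:rho}
\rho(w)=-\log\min_{\lambda\in\R^d}\E_\Q\big[(C^\lambda)^2\e^{\ell_w}\big].
\end{equation}
If $\P_w$ is the model with density proportional to $\e^{\ell_w}$, then $\rho(w)=\kappa(\P_w)-\log\E_\Q[\e^{\ell_w}]$. Both terms are non-negative, and $\rho(\delta_\theta)=\kappa(\P_\theta)$.

The second rate belongs to the Kelly investor. Let
\[
\Lambda=\{\lambda\in\R^d:1+\lambda x\ge0\text{ for $F$-a.e. }x\},\qquad \Lambda^\circ=\{a\lambda:\lambda\in\Lambda,\ 0\le a<1\}.
\]
For $\lambda\in\Lambda^\circ$ put $y_\lambda=\log\Exp(\lambda R)_1$, which is the log-density of the model $(\lambda,1+\lambda x)$. Define
\[
\gamma(\nu)=\sup_{\lambda\in\Lambda^\circ}\E_\nu[y_\lambda],\qquad\nu\in\Mod .
\]
The next statement is a version of the familiar duality for logarithmic utility; see, e.g., \cite{goll}. We prove it in Appendix~\ref{appx:A} because we need martingale densities with all moments.

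\begin{proposition}\label{P:gamma}
For every $\nu\in\Mod$ one has $\gamma(\nu)=\inf_{q\in\Mart}H(\nu|q)$. In particular, $0\le\gamma(\nu)\le H(\nu)$.
\end{proposition}

\subsection{The rate equation}\label{SS:equation}
A \emph{scenario} is a step function $\bnu=(\nu_u)_{u\in[0,1]}$ with values in $\Mod$ and finitely many steps. It describes a history whose returns near time $uT$ look as if they were drawn from $\nu_u$. Its entropy cost under $\P_\theta$ up to time $s$ is
\[
I_\theta(s,\bnu)=\int_0^sH(\nu_u|\P_\theta)\,\d u .
\]
For a continuous function $r$ on $\Theta$, define
\begin{align}
\sigma_r(s,\bnu)&=\frac12\inf_w\Big\{\int\big(r(\theta)+I_\theta(s,\bnu)\big)w(\d\theta)+(1-s)\rho(w)\Big\},\label{eq:sigma}\\
G_r(\bnu)&=\sup_{s\in[0,1]}\Big\{\sigma_r(s,\bnu)+\int_s^1\gamma(\nu_u)\,\d u\Big\},\label{eq:G}\\
(\Gamma r)(\theta)&=\inf_{\bnu}\max\big\{I_\theta(1,\bnu),\,G_r(\bnu)\big\}.\label{eq:Gamma}
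\end{align}
The three formulae are interpreted in Section~\ref{S:3}. The next proposition is proved in Appendix~\ref{appx:B}.

\begin{proposition}\label{P:fixed}
$\Gamma$ is an order-preserving contraction of $C(\Theta)$ with modulus $1/2$. It therefore has a unique fixed point $r^*$, and $r^*\ge0$.
\end{proposition}

\subsection{The uniformly best rule}\label{SS:main}
The two parts of the main theorem are proved in Appendices~\ref{appx:C} and \ref{appx:D}. All later statements of this section are proved in Appendix~\ref{appx:E}.

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:1} and \ref{A:2}, the following hold.
\begin{enumerate}[(1)]
\item\label{T:main.1} There are a rule and numbers $\eps_T\to0$ such that
\[
1+2V^\theta(W_T)\ge\e^{(r^*(\theta)-\eps_T)T}\qquad\text{for all $\theta\in\Theta$ and $T\in\N$.}
\]
In particular, this rule is safe.
\item\label{T:main.2} For every safe rule and every $\theta\in\Theta$, the rate at $\theta$ is at most $r^*(\theta)$.
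\end{enumerate}
\end{theorem}

The theorem also solves the max--min problem to exponential order, and it shows that no compact ambiguity destroys compounding altogether.

\begin{corollary}\label{C:1}
The max--min value $v_T=\sup_\vartheta\inf_{\theta}V^\theta(\vartheta\sint R_T)$ satisfies
\[
\lim_{T\to\infty}\frac1T\log(1+2v_T)=\min_\Theta r^* .
\]
Moreover, $r^*(\theta)\le\kappa(\P_\theta)$, and $r^*(\theta)>0$ if and only if $\E_\theta[R_1]\ne0$.
\end{corollary}

\subsection{Complete markets}\label{SS:complete}
Call the market \emph{complete} if $\Q$ is the only law on $\mathscr F_1$ that is absolutely continuous with respect to $\Q$ and makes $R$ a martingale. Brownian, Poisson and binomial markets are examples. Put
\[
\tau_\theta(x)=\max_{a\in[0,1]}\big\{ax-\log\E_\Q[\e^{(1-a)\ell_\theta}]\big\},\qquad x\in\R .
\]

\begin{theorem}\label{T:complete}
If the market is complete, then $r^*(\theta)=\tau_\theta(x^*)$, where $x^*$ is the unique solution of
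\begin{equation}\label{eq:scalar}
2x=\inf_w\Big\{\int\tau_\theta(x)\,w(\d\theta)+\log\E_\Q[\e^{-\ell_w}]\Big\}.
\end{equation}
Furthermore, $x^*=\min_\Theta r^*$.
\end{theorem}

\subsection{Universal portfolios}\label{SS:cover}
In this subsection the market may again be incomplete, and the candidate family is the whole of $\Mod$. Assumption~\ref{A:2} is dropped, and admissibility and safety refer to all $\P\in\Mod$. The Chernoff distance from $\P$ to the martingale models is
\[
\chi(\P)=\inf_{q\in\Mart}\ \max_{a\in[0,1]}\big\{-\log\E_\Q[z_\P^{1-a}z_q^{a}]\big\}.
\]
Let $(\lambda_k)_{k\in\N}$ enumerate the points $a\lambda$ with $a\in[0,1)$ rational and $\lambda$ in a fixed countable dense subset of $\Lambda$.

\begin{theorem}\label{T:cover}
A rule that is safe on $\Mod$ has rate at most $\chi(\P)$ at every $\P\in\Mod$. The rule
\begin{equation}\label{eq:cover}
W_T=\frac1T\sum_{k=1}^T\Exp(\lambda_kR)_T-1
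\end{equation}
is safe on $\Mod$ and satisfies $\frac1T\log(1+2V^\P(W_T)^+)\to\chi(\P)$ for every $\P\in\Mod$.
\end{theorem}

\subsection{Classical mean--variance preferences}\label{SS:MV}
Set $V^\theta_{\MV}(W)=-\infty$ if $W\notin L^2(\P_\theta)$. Call a rule \emph{MV-safe} if $V^\theta_{\MV}(W_T)\ge-\e^{o(T)}$ for each $\theta$.

\begin{theorem}\label{T:MV}
If $\Theta$ is connected, then every MV-safe rule satisfies
\[
\limsup_{T\to\infty}\frac1T\log\big(1+2V^\theta_{\MV}(W_T)^+\big)\le\min_\Theta r^*\qquad\text{for all }\theta\in\Theta .
\]
If, in addition, some $\P_\theta$ is a martingale model, the right-hand side is zero.
\end{theorem}

\section{Economic implications}\label{S:3}

\subsection{Reading the rate equation}
By \eqref{eq:V}, an MMV utility of order $b$ asks for two things. Wealth should be at least of order $b$, except with probability of order $1/b$, and the mean squared loss should be at most of order $b$. If the investor aims at $\e^{r(\theta)T}$ under $\P_\theta$, this number is therefore both her target and her budget for squared losses.

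The optimal rule is a sum of zero-cost trades of one kind. At some time $sT$ the investor buys a Kelly portfolio and finances it with a short position in a cushion. The cushion shrinks her debt in mean square, while the Kelly portfolio never becomes negative.

Formula \eqref{eq:sigma} gives the largest stake $\e^{\sigma T}$ that the loss budgets allow. Under $\P_\theta$ the observed history has probability about $\e^{-I_\theta T}$, so evidence against $\theta$ relaxes the budget of $\theta$. The term $(1-s)\rho(w)$ measures how much debt can still be worked off, and the factor $1/2$ converts squared losses into dollars. Formula \eqref{eq:G} selects the best starting time: waiting brings more evidence but leaves less time to trade. Finally, \eqref{eq:Gamma} says that every scenario must either pay the target of $\theta$ or be sufficiently rare under $\P_\theta$. Targets and budgets have to agree, which gives $r^*=\Gamma r^*$.

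\subsection{The role of monotonicity}
A rule that earns more in better markets has wealth that varies with the estimated parameter, and hence with the estimation error. Classical MV utility charges for favourable errors as well as unfavourable ones. Theorem~\ref{T:MV} shows that on a connected family this charge removes the whole exponential benefit of being in a good market. MMV utility does not charge for wealth above the target, and part of the benefit remains.

Among safe rules, the candidates do not compete at the exponential scale. The rule of Theorem~\ref{T:main} has the best max--min rate, and no safe rule designed for one favoured $\theta$ has a higher rate at that $\theta$. For finite $\Theta$, the mere existence of such a rule can be anticipated from the concavity of $V^\theta$, by averaging rules. The substance of the theorem is the value of the rate and the form of the rule.

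\section{Examples}\label{S:4}
Example~\ref{E:BS} solves the Black--Scholes model for every compact set of drifts. Example~\ref{E:wait} shows that the starting time $s$ in \eqref{eq:G} cannot be dispensed with in incomplete markets.

\begin{example}\label{E:BS}
Let $R$ be a standard Brownian motion in $\R^d$ under $\Q$, with drift $\theta$ under $\P_\theta$, where $\Theta\subset\R^d$ is compact. The informed rate is $\kappa(\P_\theta)=|\theta|^2$. One has $-\log\E_\Q[\e^{(1-a)\ell_\theta}]=a(1-a)|\theta|^2/2$, so for $x\ge0$,
\[
\tau_\theta(x)=\begin{cases}x,&|\theta|^2\le2x,\\[0.5ex] \dfrac{(|\theta|^2+2x)^2}{8|\theta|^2},&|\theta|^2>2x,\end{cases}
\qquad
\log\E_\Q[\e^{-\ell_w}]=\frac12\Big|\int\theta\,\d w\Big|^2+\frac12\int|\theta|^2\d w .
\]
Equation \eqref{eq:scalar} is now explicit. If $0\in\Theta$, then $x^*=0$ and $r^*(\theta)=|\theta|^2/8$. If $\Theta=\{-\theta,\theta\}$, then $x^*=r^*(\pm\theta)=|\theta|^2/2$.

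Suppose that $\Theta$ is convex, with point $\theta_0$ nearest to the origin. For $x=|\theta_0|^2$, both terms in \eqref{eq:scalar} are at least $|\theta_0|^2$, with equality at $w=\delta_{\theta_0}$. Hence $x^*=|\theta_0|^2$. By Theorem~\ref{T:MV}, the classical MV rate is at most $|\theta_0|^2$ everywhere. The MMV rate exceeds this value precisely when $|\theta|>\sqrt2\,|\theta_0|$. The choice $\Theta=[0,1]$ gives the example of the introduction.
\end{example}

\begin{example}\label{E:wait}
In case (D), let returns be normal with unit variance and unknown mean $\theta\in[0,1]$, and take $\Q=\P_0$. Every non-zero position can lose an unbounded amount, so $\Lambda=\{0\}$ and $\gamma=0$. Since $r^*(0)=\rho(\delta_0)=0$, we also have $\sigma_{r^*}(0,\bnu)=0$. If only $s=0$ were allowed in \eqref{eq:G}, the constant scenario $\P_\theta$ would give the value $0$ in \eqref{eq:Gamma}. Yet $r^*(\theta)>0$ for every $\theta>0$ by Corollary~\ref{C:1}. Here the whole rate comes from trades opened after a period of observation.
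\end{example}

\section{Related studies}\label{S:5}

\subsection{Monotone mean--variance portfolios}
For a known law, Trybu{\l}a and Zawisza \cite{tz}, Strub and Li \cite{strub} and \v{C}ern\'y \cite{cerny} show that MV and MMV optima coincide in broad classes of models with continuous prices. The solution for independent returns with jumps is due to \v{C}ern\'y, Ruf and Schweizer \cite{crs}, and \v{C}ern\'y and Ruf \cite{cr} extend its integrability theory to other local utilities. We take the cushion and its martingale density from \cite{crs}. For a single candidate, Theorem~\ref{T:main} returns their rate $\kappa$. Example~\ref{E:BS} exhibits a source of disagreement between MV and MMV that does not involve jumps.

\subsection{Mean--variance selection with an unknown law}
De Franco, Nicolle and Pham \cite{dnp} solve the Bayesian Markowitz problem, in which mean and variance are computed under a single mixture law. B\"auerle and MacKay \cite{bm} combine MV optimization with ambiguity and learning. Pham, Wei and Zhou \cite{pwz} treat a robust dynamic MV problem, and Lam \cite{lam} studies online rules that match constant MV portfolios when the distribution is unknown. These works concern the classical criterion. We know of no earlier determination of the growth of MMV utility under an unknown law.

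\subsection{Universal portfolios and error exponents}
The rule \eqref{eq:cover} is a finite version of Cover's universal portfolio \cite{cover}, and the quantity inside $\chi$ is Chernoff's testing exponent \cite{chernoff}. Stutzer \cite{stutzer} links shortfall exponents to power utility. Ram and Ramdas \cite{ram} study optimal growth rates of betting wealth, and Forr\'e \cite{forre} determines error exponents of non-negative test supermartingales for simple hypotheses. In our problem wealth may be exponentially large and negative, and the amount that may be borrowed is part of the unknown.

Three ideas in the proofs are borrowed. Sorting histories by their empirical statistics goes back to Hoeffding's universal test \cite{hoeffding}. The potential in Lemma~\ref{L:cushion} is the exponential-weights potential of online learning \cite{cbl}. Inequality \eqref{eq:hcr} is a standard Hellinger form of the Cram\'er--Rao bound.

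\section{Conclusions}\label{S:6}
Under Assumptions~\ref{A:1} and \ref{A:2}, the compounding law for MMV utility has an exact counterpart for an investor who must learn the model. The informed rate $\kappa$ is replaced by the fixed point $r^*$, one rule attains it under all candidates, and it is positive wherever a risk premium exists. On connected families that contain a martingale model, classical MV utility cannot compound safely at all.

Our results are statements about exponential order, and the optimal rule depends on the horizon. We also assume more than \cite{crs} does for a known law, namely stationary increments and moments of all orders. Subexponential corrections and families of mutually singular laws are not treated.

\appendix

\section{Two local rates}\label{appx:A}
We repeatedly use the entropy inequality
\begin{equation}\label{eq:DV}
\E_\nu[f]\le\frac1p\big(H(\nu)+\log\E_\Q[\e^{pf}]\big),\qquad\nu\in\Mod,\ p>0 .
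\end{equation}
Let $\widetilde\Mod$ be the convex set of all pairs $(\beta,Y)$ satisfying \eqref{eq:Y}, without the normalization of case (D). Extend $m(q)$ and $H(\nu|q)$ to $q\in\widetilde\Mod$ by the right-hand sides of \eqref{eq:mean} and \eqref{eq:H}. Then $m$ is affine, and $H(\nu|\cdot)$ is finite, convex and non-negative. In case (D), normalizing $q$ multiplies $m(q)$ by a positive constant and does not increase $H(\nu|q)$.

For $|\xi|\le1/2$, the pair $(\xi,1+\xi x/(1+|x|))$ lies in $\widetilde\Mod$ and has mean
\[
\Big(c+\int\frac{xx^\top}{1+|x|}F(\d x)\Big)\xi^\top .
\]
The matrix is invertible by Assumption~\ref{A:1}, so $m(\widetilde\Mod)$ contains a neighbourhood of $0$. Consequently there are a finite set $\Mod_0\subset\Mod$ and $\delta_0>0$ such that
\begin{equation}\label{eq:N0}
\min_{q\in\Mod_0}\lambda m(q)\le-\delta_0|\lambda|,\qquad\lambda\in\R^d .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{P:gamma}]
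For $\nu=(\beta,Y)$ and $\lambda\in\Lambda^\circ$, one has
\[
\E_\nu[y_\lambda]=\lambda m(\nu)-\frac12\lambda c\lambda^\top+\int\big(\log(1+\lambda x)-\lambda x\big)Y\d F .
\]
For $q=(\beta',Y')\in\widetilde\Mod$, put $\zeta=\beta'-\beta+\lambda$ and $U=Y'(1+\lambda x)/Y$. Then
\begin{equation}\label{eq:weak}
H(\nu|q)+\lambda m(q)-\E_\nu[y_\lambda]=\frac12\zeta c\zeta^\top+\int(U-1-\log U)Y\d F\ge0,
\end{equation}
with equality for $q=(\beta-\lambda,Y/(1+\lambda x))\in\widetilde\Mod$. In particular, $\gamma(\nu)\le H(\nu|q)$ for $q\in\Mart$.

Conversely, $v(z)=\inf\{H(\nu|q):q\in\widetilde\Mod,\ m(q)=z\}$ is convex, non-negative and finite near $0$, and $v(0)=\inf_{q\in\Mart}H(\nu|q)$. A subgradient at $0$ gives $\lambda\in\R^d$ with
\[
v(0)\le H(\nu|q)+\lambda m(q),\qquad q\in\widetilde\Mod .
\]
We claim that $\lambda\in\Lambda$. Otherwise $A=\{x:1+\lambda x\le-\delta\}$ has $0<F(A)<\infty$ for some $\delta>0$. For $q=(\beta,Y+n\one_A)$, the right-hand side is then at most $\lambda m(\nu)-n\delta F(A)$, which tends to $-\infty$.

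For $a\in(0,1)$, non-negativity of $H$ gives $av(0)\le H(\nu|q)+a\lambda m(q)$ for all $q$. The case of equality in \eqref{eq:weak} yields $av(0)\le\E_\nu[y_{a\lambda}]\le\gamma(\nu)$. Let $a\uparrow1$.
\end{proof}

\begin{lemma}\label{L:finite}
For $L,\eps>0$ there is a finite subset $\Lambda_0$ of the sequence $(\lambda_k)$ of Subsection~\ref{SS:cover} such that $\max_{\lambda\in\Lambda_0}\E_\nu[y_\lambda]\ge\gamma(\nu)-\eps$ whenever $H(\nu)\le L$.
\end{lemma}

\begin{proof}
Let $H(\nu)\le L$. By \eqref{eq:DV}, $H(\nu|q)\le2L+\log\E_\Q[1/z_q]$. Hence \eqref{eq:N0} and \eqref{eq:weak} give a constant $K$, independent of $\nu$, such that $\E_\nu[y_\lambda]<0$ for $|\lambda|>K$. Choose a rational $a\in(0,1)$ with $(1-a)L\le\eps/2$. The function $\lambda\mapsto\E_\nu[y_\lambda]$ is concave and vanishes at $0$, so its supremum over $a\Lambda\cap\{|\lambda|\le K\}$ is at least $a\gamma(\nu)\ge\gamma(\nu)-\eps/2$.

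On the compact set $a\Lambda\cap\{|\lambda|\le K+1\}$ one has $1+\lambda x\ge1-a$ for $F$-a.e.\ $x$. Put $p=2(L+1)/\eps$. By dominated convergence, applied in case (L) to the L\'evy--Khintchine formula, $\log\E_\Q[\e^{p(y_\lambda-y_{\lambda'})}]$ is jointly continuous for $\lambda,\lambda'$ in this set. It vanishes on the diagonal. By \eqref{eq:DV}, $\E_\nu[y_\lambda-y_{\lambda'}]\le\eps/2$ once $|\lambda-\lambda'|$ is small, uniformly in $\nu$. A sufficiently fine finite net now serves as $\Lambda_0$.
\end{proof}

Let $\lambda_w$ denote a minimizer in \eqref{eq:rho}.

\begin{lemma}\label{L:rho}
One has $0\le\rho(w)\le\bar\rho:=\log\E_\Q[\e^{\ell^*}]$ and $\sup_w\E_\Q[(C^{\lambda_w})^4]<\infty$.
\end{lemma}

\begin{proof}
For $q\in\Mod$ one has $\E_q[C^\lambda]\ge1-\lambda m(q)$. This is clear in case (D), and in case (L) it follows from
\[
\E_q[C^\lambda]=\exp\big(-\E_q[(\id\wedge1)\circ(\lambda R)_1]\big)\ge\e^{-\lambda m(q)} .
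\]
By the Cauchy--Schwarz inequality,
\[
1-\lambda_wm(q)\le\big(\E_\Q[z_q^2\e^{\ell^*}]\,\e^{-\rho(w)}\big)^{1/2}.
\]
The choice $q=\Q$ gives $\rho(w)\le\bar\rho$. Since $\rho\ge0$, \eqref{eq:N0} shows that $\lambda_w$ is bounded uniformly in $w$. Finally, $\E_\Q[(C^\lambda)^4]$ is locally bounded in $\lambda$. This is clear in case (D), and in case (L) its logarithm equals $6\lambda c\lambda^\top+\int(((1-\lambda x)^+)^4-1+4\lambda x)\,\d F$.
\end{proof}

\section{The rate equation}\label{appx:B}
For a scenario write $H(\bnu)=\int_0^1H(\nu_u)\,\d u$. Since $H(\nu|\P_\theta)=H(\nu)-\E_\nu[\ell_\theta]$, inequality \eqref{eq:DV} with $p=2$ gives
\begin{equation}\label{eq:coercive}
H(\bnu)\le2I_\theta(1,\bnu)+\log\E_\Q[\e^{2\ell^*}].
\end{equation}
Let $\omega_\delta$ be the supremum of $|\ell_\theta-\ell_{\theta'}|$ over all pairs at distance less than $\delta$.

\begin{lemma}\label{L:net}
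Given $M,\eps>0$, the function $\omega=\omega_\delta$ has the following properties for all small $\delta$.
\begin{enumerate}[(a)]
\item\label{net.a} $\int_0^1\E_{\nu_u}[\omega]\,\d u\le\eps$ whenever $H(\bnu)\le M$.
\item\label{net.b} $\P_\theta[\sum_{k\le T}\omega(X_k)>\eps T]\le\e^{-MT}$ for all $\theta$ and $T$.
\item\label{net.c} $\E_\Q[(C^{\lambda_w})^2\e^{\ell_w+\omega}]\le\e^{\eps-\rho(w)}$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $2\ell^*\ge\omega_\delta\downarrow0$ as $\delta\downarrow0$, so dominated convergence applies to every expectation below. For \ref{net.a}, use \eqref{eq:DV} with $p=(M+1)/\eps$. The probability in \ref{net.b} is at most $(\e^{-p\eps}\E_\Q[\e^{\ell^*+p\omega}])^T$; take $p=(M+\bar\rho+1)/\eps$. The expectation in \ref{net.c} exceeds $\e^{-\rho(w)}\ge\e^{-\bar\rho}$ by at most
\[
\E_\Q[(C^{\lambda_w})^4]^{1/2}\,\E_\Q[\e^{2\ell^*}(\e^\omega-1)^2]^{1/2},
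\]
which tends to $0$ uniformly in $w$ by Lemma~\ref{L:rho}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:fixed}]
The constant scenario $\P_\theta$, with $w=\delta_\theta$, gives
\[
0\le\Gamma r(\theta)\le\tfrac12(\|r\|_\infty+\bar\rho)+\E_\Q[\ell^*\e^{\ell^*}].
\]
By \eqref{eq:coercive}, the infimum in \eqref{eq:Gamma} may therefore be restricted to $H(\bnu)\le M$, with $M$ independent of $\theta$. Since $G_r(\bnu)$ does not depend on $\theta$, Lemma~\ref{L:net}\ref{net.a} shows that $\Gamma r$ is continuous. The definitions give
\begin{equation}\label{eq:contract}
r\le r'+a\quad\Longrightarrow\quad\Gamma r\le\Gamma r'+a/2,\qquad a\ge0,
\end{equation}
and the remaining claims follow.
\end{proof}

The following notation is used in the next two appendices. Put
\[
\bar r=\max_\Theta r^*,\qquad M=2\bar r+\log\E_\Q[\e^{2\ell^*}]+3 .
\]
Given $\eps\in(0,1)$, choose $\delta$ as in Lemma~\ref{L:net}, and so small that $r^*$ varies by at most $\eps$ over distances less than $\delta$. Choose a finite set $\Theta_0\subset\Theta$ and a map $\pi:\Theta\to\Theta_0$ that moves every point by less than $\delta$. Any prescribed point may be included in $\Theta_0$.

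\section{Construction of the optimal rule}\label{appx:C}
The first lemma provides one cushion that decays under several weightings at once.

\begin{lemma}\label{L:cushion}
Let $h_1,\dots,h_J$ be functions of a one-period path with all exponential moments under $\Q$. Suppose that for every $w$ in the unit simplex there is $\lambda$ with $\E_\Q[(C^\lambda)^2\exp(\sum_jw_jh_j)]<1$. Then there are a constant $K$ and $\mathscr F_{k-1}$-measurable vectors $\xi_k$, with values in a fixed finite set, such that $C_n=\prod_{k\le n}C^{\xi_k}(X_k)$ satisfies
\[
\E_\Q\Big[C_n^2\exp\sum_{k\le n}h_j(X_k)\Big]\le K\qquad\text{for all $j$ and $n$.}
\]
Moreover, some admissible strategy has gain at least $1-C_n$ at time $n$.
\end{lemma}

\begin{proof}
The power mean $\Pi_a(w)=(\sum_jw_j\e^{ah_j})^{1/a}$ is continuous in $w$, is bounded by $\max_j\e^{h_j}$, and decreases to $\exp(\sum_jw_jh_j)$ as $a\downarrow0$. By dominated convergence, each $w$ admits $\lambda$ and $a$ with $\E_\Q[(C^\lambda)^2\Pi_a(w)]<1$. This inequality persists near $w$ and for all smaller $a$. By compactness there are one $a>0$ and a finitely valued Borel map $w\mapsto\xi(w)$ such that $\E_\Q[(C^{\xi(w)})^2\Pi_a(w)]\le1$ for all $w$.

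Put $S^j_n=\sum_{k\le n}h_j(X_k)$ and $\Phi_n=(\sum_j\e^{aS^j_n})^{1/a}$. Let $w^{(n)}_j$ be proportional to $\e^{aS^j_n}$, and set $\xi_{n+1}=\xi(w^{(n)})$. Then $\Phi_{n+1}=\Phi_n\,\Pi_a(w^{(n)})(X_{n+1})$, so $C_n^2\Phi_n$ is a $\Q$-supermartingale. Since $\Phi_n\ge\e^{S^j_n}$, we may take $K=J^{1/a}$.

In period $k$, hold $C_{k-1}$ times the strategy $\alpha^{\xi_k}$ of Proposition~\ref{P:crs}, restarted at $k-1$. The gain in that period is at least $C_{k-1}-C_k$. By Doob's inequality, the running maximum of the loss has all moments under $\Q$, hence under every $\P_\theta$.
\end{proof}

The second lemma assigns a model to each block of returns, apart from very rare blocks.

\begin{lemma}\label{L:cells}
Let $f=(f_1,\dots,f_J)$ consist of log-densities of models, let $L>0$ and $\eps\in(0,1)$, and put $\bar f_n=\frac1n\sum_{k\le n}f(X_k)$. There are finitely many closed sets $\Xi^i\subset\R^J$, called cells, and models $\nu^i$ with $H(\nu^i)\le L+1$, such that $|z-\E_{\nu^i}[f]|_\infty\le\eps$ on $\Xi^i$ and, for all large $n$,
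\[
\Q[\bar f_n\in\Xi^i]\le\e^{-n(H(\nu^i)-\eps)},\qquad\Q\Big[\bar f_n\notin\bigcup_i\Xi^i\Big]\le\e^{-n(L-1)} .
\]
\end{lemma}

\begin{proof}
The function $\psi(u)=\log\E_\Q[\e^{u\cdot f}]$ is finite on $\R^J$, so its conjugate $\psi^*$ has compact level sets. Tile $\R^J$ by closed cubes of side $\eps/2$, and let the cells be the cubes that meet $\{\psi^*\le L\}$.

Let $z$ minimize $\psi^*$ over a cell. By convexity, there is $z'$ in the relative interior of the domain of $\psi^*$ with $|z-z'|_\infty\le\eps/2$ and $\psi^*(z')\le\psi^*(z)+\eps/2$. By \cite[Theorems 23.4 and 23.5]{rock}, $z'=\nabla\psi(u)$ for some $u$. The model with density $\e^{u\cdot f-\psi(u)}$ gives $f$ the mean $z'$ and has entropy $\psi^*(z')$. Assign it to the cell. Both estimates follow from Cram\'er's upper bound \cite[Theorem~2.2.30]{dz}, applied to the cells and to the closed union of the remaining cubes.
\end{proof}

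\begin{proof}[Proof of Theorem~\ref{T:main}\ref{T:main.1}]
Fix $\eps\in(0,1)$ and write $r=r^*$. The letter $K$ denotes constants that do not depend on $T$ or $\theta$, and $T$ is large.
\smallskip

\noindent Step 1: a time grid. We choose $N\in\N$ such that every scenario which is constant on the $N$ equal subintervals of $[0,1]$ and has $H(\bnu)\le M$ admits $s\in\{0,1/N,\dots,1\}$ with
\begin{equation}\label{eq:grid}
\sigma_r(s,\bnu)+\int_s^1\gamma(\nu_u)\,\d u\ge G_r(\bnu)-\eps .
\end{equation}
To see that this is possible, write the left-hand side as the sum of $\frac12\int_0^sH(\nu_u)\d u+\int_s^1\gamma(\nu_u)\d u$ and
\[
\frac12\inf_w\Big\{\int r\,\d w-\int_0^s\E_{\nu_u}[\ell_w]\,\d u+(1-s)\rho(w)\Big\}.
\]
On each subinterval the first summand is affine in $s$. Since $H(\nu_u)\le NM$, \eqref{eq:DV} bounds the oscillation of the second by
\[
\frac{\E_{\nu_u}[\ell^*]+\bar\rho}{2N}\le\frac M{2p}+\frac{p^{-1}\log\E_\Q[\e^{p\ell^*}]+\bar\rho}{2N}.
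\]
This is at most $\eps$ if first $p$ and then $N$ is large.
\smallskip

\noindent Step 2: sorting histories. Put $L=NM$ and take $\Lambda_0$ from Lemma~\ref{L:finite}. Apply Lemma~\ref{L:cells} to the functions $\ell_\theta$, $\theta\in\Theta_0$, and $y_\lambda$, $\lambda\in\Lambda_0$. Suppose that $T=Nn$, and split the horizon into $N$ blocks of $n$ periods.

A \emph{word} is a list of $N$ cells. It determines a scenario $\bnu$, by which we also denote the word. Call it \emph{good} if $H(\bnu)\le M$. For $s=j/N$, let $A(s,\bnu)$ be the event that the first $j$ block averages lie in the corresponding cells and that $\sum_{k\le sT}\omega(X_k)\le\eps T$. We have $\ell_\theta\le\ell_{\pi\theta}+\omega$, and the cells fix the block averages of $\ell_{\pi\theta}$ to within $\eps$. Therefore
\begin{equation}\label{eq:PA}
\P_\theta[A(s,\bnu)]\le\e^{-T(I_{\pi\theta}(s,\bnu)-3\eps)},\qquad\theta\in\Theta .
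\end{equation}
The block averages match no good word with $\Q$-probability at most $K\e^{-T(M-1)}$. By the Cauchy--Schwarz inequality, the choice of $M$, and Lemma~\ref{L:net}\ref{net.b},
\begin{equation}\label{eq:bad}
\P_\theta\big[\text{$A(1,\bnu)$ occurs for no good $\bnu$}\big]\le K\e^{-T\bar r},\qquad\theta\in\Theta .
\end{equation}

\noindent Step 3: one trade for each good word. Fix a good $\bnu$ and $s$ as in \eqref{eq:grid}. Write $\sigma=\sigma_r(s,\bnu)$ and $A=A(s,\bnu)$. If $s<1$, put
\[
u(\theta)=\frac{2\sigma-r(\theta)-I_\theta(s,\bnu)}{1-s},\qquad\theta\in\Theta_0 .
\]
By \eqref{eq:sigma}, $\int u\,\d w\le\rho(w)$ for all $w$ on $\Theta_0$. By Lemma~\ref{L:net}\ref{net.c}, the functions $h_\theta=\ell_\theta+\omega+u(\theta)-2\eps$ satisfy the hypothesis of Lemma~\ref{L:cushion}. Run the resulting strategy from $sT$ to $T$, and let $C$ be its terminal cushion. Then
\begin{equation}\label{eq:EC}
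\E_\theta[C^2]\le K\exp\big(T(r(\pi\theta)+I_{\pi\theta}(s,\bnu)-2\sigma+2\eps)\big),\qquad\theta\in\Theta .
\end{equation}
If $s=1$, put $C=1$; then \eqref{eq:EC} follows from \eqref{eq:sigma} with $w=\delta_{\pi\theta}$.

Next, invest one dollar at time $sT$. In each remaining block, with model $\nu$, keep constant proportions $\lambda\in\Lambda_0$ such that $\E_\nu[y_\lambda]\ge\gamma(\nu)-\eps$. Let $U>0$ be the terminal value. By \eqref{eq:grid} and the definition of the cells,
\begin{equation}\label{eq:U}
\e^{T\sigma}U\ge\e^{T(G_r(\bnu)-3\eps)}\qquad\text{on }A(1,\bnu).
\end{equation}
On $A$, run both strategies with the stake $\e^{T(\sigma-11\eps)}$; off $A$, do nothing. This trade is admissible, and its gain is at least
\[
\e^{T(\sigma-11\eps)}\one_A\big((U-1)+(1-C)\big)=\e^{T(\sigma-11\eps)}\one_A(U-C).
\]

\noindent Step 4: the utility of the sum. Add the trades of all good words; their number does not depend on $T$. The total gain satisfies $W_T\ge\bar U-\bar C$, where $\bar U\ge0$ and $\bar C\ge0$ collect the terms with $U$ and $C$, respectively. In each trade $A$ and $C$ are independent, so \eqref{eq:PA} and \eqref{eq:EC} give
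\[
\E_\theta[\bar C^2]\le K\e^{T(r(\pi\theta)-17\eps)}\le K\e^{-\eps T}b_\theta,\qquad\text{where }b_\theta=\e^{T(r(\theta)-15\eps)} .
\]
Since $r=\Gamma r$, every good word satisfies $G_r(\bnu)\ge r(\pi\theta)$ or $I_{\pi\theta}(1,\bnu)\ge r(\pi\theta)$. In the first case, \eqref{eq:U} gives $\bar U\ge b_\theta$ on $A(1,\bnu)$. In the second, \eqref{eq:PA} gives $\P_\theta[A(1,\bnu)]\le\e^{-T(r(\theta)-4\eps)}$. Together with \eqref{eq:bad}, this yields $b_\theta\P_\theta[\bar U<b_\theta]\le K\e^{-\eps T}$. Hence
\[
\E_\theta\big[((b_\theta-W_T)^+)^2\big]\le2b_\theta^2\,\P_\theta[\bar U<b_\theta]+2\E_\theta[\bar C^2]\le b_\theta
\]
for large $T$, uniformly in $\theta$. By \eqref{eq:V}, $1+2V^\theta(W_T)\ge b_\theta$.

For a general horizon, stop trading at $N\lfloor T/N\rfloor$. We obtain $1+2V^\theta(W_T)\ge\e^{T(r(\theta)-16\eps)}$ for all $\theta$ and all $T\ge T_0(\eps)$. It remains to let $\eps$ decrease to $0$ slowly enough with $T$. At the finitely many horizons not covered, do not trade and put $\eps_T=\bar r$.
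\end{proof}

\section{Optimality among safe rules}\label{appx:D}
We use the following consequence of \cite[Corollaire~3.5]{as}: a stochastic integral with respect to a martingale is a supermartingale if it is bounded below by an integrable random variable.

\begin{proof}[Proof of Theorem~\ref{T:main}\ref{T:main.2}]
Fix a safe rule, $\theta_0\in\Theta$ and $\eps\in(0,1)$, and take $\Theta_0\ni\theta_0$ as in Appendix~\ref{appx:B}. Let $\sigma^0$, $G^0$ and $\Gamma^0$ be defined by \eqref{eq:sigma}--\eqref{eq:Gamma} for the finite family $\Theta_0$.
\smallskip

\noindent Step 1: targets. Put $x_T=1+\max_{\theta\in\Theta_0}V^\theta(W_T)^-=\e^{o(T)}$. Let $(S_k)_{k\le T}$ be the wealth, at integer times, of the strategy for horizon $T$ with initial capital $x_T$. Then $V^\theta(S_T)\ge\max\{1,V^\theta(W_T)\}$ on $\Theta_0$. By \eqref{eq:V}, there are numbers $b_\theta\ge V^\theta(S_T)$, depending on $T$, with $\E_\theta[((b_\theta-S_T)^+)^2]\le2b_\theta$. Hence
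\begin{equation}\label{eq:two}
\E_\theta[(S_T^-)^2]\le2b_\theta,\qquad\P_\theta[S_T<b_\theta/2]\le8/b_\theta,\qquad\theta\in\Theta_0 .
\end{equation}
Proposition~\ref{P:crs} gives $((b_\theta-x_T)^+)^2\e^{-\bar\rho T}\le2b_\theta$, so $b_\theta\le2x_T+8\e^{\bar\rho T}$. We may thus pass to a subsequence of horizons along which the limit superior defining the rate at $\theta_0$ is attained and
\[
\frac1T\log b_\theta\to t(\theta)\in[0,\bar\rho],\qquad\theta\in\Theta_0 .
\]
The rate at $\theta_0$ is at most $t(\theta_0)$. Steps 2--4 prove that
\begin{equation}\label{eq:sub}
t\le\Gamma^0t\qquad\text{on }\Theta_0 .
\end{equation}
To this end, fix $\theta_1\in\Theta_0$ and a scenario with $I_{\theta_1}(1,\bnu)<t(\theta_1)$. We must show that $t(\theta_1)\le G^0_t(\bnu)$.
\smallskip

\noindent Step 2: the scenario pays the target. Fix $\eta>0$. By Proposition~\ref{P:gamma}, there is a step function $(q_u)$ with values in $\Mart$ such that $H(\nu_u|q_u)\le\gamma(\nu_u)+\eta$. Write $\nu^k=\nu_{(k-1)/T}$ and $q^k=q_{(k-1)/T}$. Let $\mathsf N_T$ be the law under which $X_1,\dots,X_T$ are independent with laws $\nu^1,\dots,\nu^T$. We say that a statement holds \emph{typically} if its $\mathsf N_T$-probability tends to $1$. Put
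\[
D_k=\prod_{j\le k}\frac{z_{q^j}}{z_{\nu^j}}(X_j),\qquad Z^\theta_k=\prod_{j\le k}\frac{\e^{\ell_\theta}}{z_{\nu^j}}(X_j),\qquad J(s)=\int_0^sH(\nu_u|q_u)\,\d u .
\]
By Kolmogorov's inequality, for each $\theta\in\Theta_0$,
\begin{equation}\label{eq:lln}
\max_{k\le T}\Big|\frac{\log D_k}T+J\Big(\frac kT\Big)\Big|+\max_{k\le T}\Big|\frac{\log Z^\theta_k}T+I_\theta\Big(\frac kT,\bnu\Big)\Big|\to0\quad\text{in $\mathsf N_T$-probability.}
\end{equation}
For $I_{\theta_1}(1,\bnu)<a<t(\theta_1)$, the second bound in \eqref{eq:two} now gives
\begin{equation}\label{eq:pays}
\mathsf N_T[S_T<b_{\theta_1}/2]\le\mathsf N_T[Z^{\theta_1}_T<\e^{-aT}]+8\e^{aT}/b_{\theta_1}\to0 .
\end{equation}

\noindent Step 3: the loss budgets limit borrowing at all times. For $k<T$ put
\[
B_k=\E_{q^{k+1}}[S_{k+1}^-\,|\,\mathscr F_k].
\]
Fix $w$ on $\Theta_0$, and let $\hat z$ be the $\Q$-density of the martingale law that Proposition~\ref{P:crs} associates with $\P_w$. Then $\E_\Q[\hat z^2\e^{-\ell_w}]=\e^{\rho(w)}$.

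Let $\widetilde\Q$ be the product law that uses $q^{k+1}$ in the first $k+1$ periods and $\hat z$ afterwards. It is equivalent to $\Q$ on $\mathscr F_{k+1}$, it makes $R$ a martingale, and its density with respect to $\P_w$ lies in $L^2(\P_w)$. The running maximum of the loss also lies in $L^2(\P_w)$, by admissibility and H\"older's inequality. Hence $S$ is a $\widetilde\Q$-supermartingale, and $B_k\le\E_{\widetilde\Q}[S_T^-|\mathscr F_k]$. The Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:B}
\begin{split}
B_k^2&\le K\e^{(T-k)\rho(w)}\,\E_\Q\Big[(S_T^-)^2\prod_{j=k+1}^T\e^{\ell_w(X_j)}\,\Big|\,\mathscr F_k\Big]\\
&\le K\e^{(T-k)\rho(w)}\prod_{\theta\in\Theta_0}\E_\theta\big[(S_T^-)^2\,|\,\mathscr F_k\big]^{w(\{\theta\})},
\end{split}
\end{equation}
where $K=\max_u\E_\Q[z_{q_u}^2\e^{\ell^*}]$.

The process $Z^\theta_k\,\E_\theta[(S_T^-)^2|\mathscr F_k]$ is a non-negative $\mathsf N_T$-martingale, with mean at most $2b_\theta$ by \eqref{eq:two}. By Doob's maximal inequality, it typically stays below $Tb_\theta$. In view of \eqref{eq:lln}, typically
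\[
\E_\theta[(S_T^-)^2\,|\,\mathscr F_k]\le\e^{T(t(\theta)+I_\theta(k/T,\bnu)+\eta)}\qquad\text{for all $k$ and all $\theta\in\Theta_0$.}
\]
For each $k$, insert in \eqref{eq:B} a deterministic $w$ that attains the infimum defining $\sigma^0_t(k/T,\bnu)$ to within $\eta/2$. We conclude that typically
\begin{equation}\label{eq:Bk}
B_k\le\e^{T(\sigma^0_t(k/T,\bnu)+\eta)}\qquad\text{for all }k<T .
\end{equation}

\noindent Step 4: borrowed money grows at most at the Kelly rate. As in Step 3, $S$ is a supermartingale under each model $q^{k+1}$. Therefore
\begin{equation}\label{eq:drift}
\E_{\mathsf N_T}[D_{k+1}S_{k+1}^+\,|\,\mathscr F_k]=D_k\,\E_{q^{k+1}}[S_{k+1}^+\,|\,\mathscr F_k]\le D_kS_k^++D_kB_k .
\end{equation}
Put $\Upsilon=\exp(T(G^0_t(\bnu)-J(1)+3\eta))$. The choice of $(q_u)$ gives
\[
\sigma^0_t(s,\bnu)-J(s)\le G^0_t(\bnu)-J(1)+\eta,\qquad s\in[0,1].
\]
For $s=0$ the left-hand side is non-negative, so $x_T\le\Upsilon$ for large $T$. By \eqref{eq:lln} and \eqref{eq:Bk}, the stopping time $\varsigma=\min\{k<T:D_kB_k>\Upsilon\}\wedge T$ typically equals $T$.

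Summing \eqref{eq:drift} up to $\varsigma$ gives $\E_{\mathsf N_T}[D_\varsigma S_\varsigma^+]\le(T+1)\Upsilon$. By Markov's inequality and \eqref{eq:lln}, typically
\[
S_T\le T^2\Upsilon/D_T\le\e^{T(G^0_t(\bnu)+5\eta)} .
\]
Comparison with \eqref{eq:pays} yields $t(\theta_1)\le G^0_t(\bnu)+5\eta$. As $\eta$ was arbitrary, \eqref{eq:sub} follows.
\smallskip

\noindent Step 5: comparison with the fixed point. For $\theta\in\Theta_0$, choose a scenario with
\[
\max\{I_\theta(1,\bnu),G_{r^*}(\bnu)\}\le r^*(\theta)+\eps .
\]
Then $H(\bnu)\le M$ by \eqref{eq:coercive}. In \eqref{eq:sigma}, replace any $w$ by its image $w'$ under $\pi$. This raises the integral of $r^*$ by at most $\eps$. By Lemma~\ref{L:net}\ref{net.a}, it raises the integral of the entropy costs by at most $\eps$. Since $\ell_w\le\ell_{w'}+\omega$, Lemma~\ref{L:net}\ref{net.c} gives $\rho(w')\le\rho(w)+\eps$. Hence $\Gamma^0r^*\le r^*+3\eps$ on $\Theta_0$.

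Let $\Delta=\max_{\Theta_0}(t-r^*)^+$. By \eqref{eq:sub} and \eqref{eq:contract},
\[
t\le\Gamma^0t\le\Gamma^0r^*+\Delta/2\le r^*+3\eps+\Delta/2\qquad\text{on }\Theta_0 .
\]
Thus $\Delta\le6\eps$, and the rate at $\theta_0$ is at most $r^*(\theta_0)+6\eps$. Let $\eps\downarrow0$.
\end{proof}

\section{Consequences of the main theorem}\label{appx:E}

\begin{proof}[Proof of Corollary~\ref{C:1}]
The lower bound on $v_T$ follows from Theorem~\ref{T:main}\ref{T:main.1}. Since $v_T\ge0$, strategies that attain $v_T$ to within $1$ form a safe rule. Theorem~\ref{T:main}\ref{T:main.2}, at a minimizer of $r^*$, gives the upper bound. The inequality $r^*(\theta)\le\kappa(\P_\theta)$ follows from Theorem~\ref{T:main}\ref{T:main.1} and Proposition~\ref{P:crs}. If $m(\P_\theta)=0$, then $\E_\theta[C^\lambda]\ge1$ for all $\lambda$, so $\kappa(\P_\theta)=0=r^*(\theta)$.

Let $m(\P_\theta)\ne0$. The gradient of $\E_\theta[(C^\lambda)^2]$ at $\lambda=0$ is $-2m(\P_\theta)$, so $\E_\theta[(C^\lambda)^2]<1$ for some $\lambda$. Suppose that $r^*(\theta)=0$. All terms in \eqref{eq:sigma} and \eqref{eq:G} are non-negative. Taking $s=1/2$, we find scenarios $\bnu_n$ and measures $w_n$ with
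\[
I_\theta(\tfrac12,\bnu_n)+\int I_{\theta'}(\tfrac12,\bnu_n)\,w_n(\d\theta')\to0,\qquad\rho(w_n)\to0 .
\]
By \eqref{eq:DV}, the first expression is at least $-\log\E_\Q[\e^{(\ell_\theta+\ell_{w_n})/2}]$. Since $\E_\Q[\e^{\ell_{w_n}}]\le1$, it follows that $\e^{\ell_{w_n}/2}\to\e^{\ell_\theta/2}$ in $L^2(\Q)$. Dominated convergence gives
\[
\e^{-\rho(w_n)}\le\E_\Q[(C^\lambda)^2\e^{\ell_{w_n}}]\to\E_\theta[(C^\lambda)^2]<1,
\]
which contradicts $\rho(w_n)\to0$.
\end{proof}

The next two proofs use a classical identity. For $\P,q\in\Mod$ and $x\in\R$, put $\varphi(a)=ax-\log\E_\Q[z_\P^{1-a}z_q^a]$, and let $\nu^a$ be the model with density proportional to $z_\P^{1-a}z_q^a$. Then
\begin{equation}\label{eq:mix}
(1-a)H(\nu|\P)+a\big(x+H(\nu|q)\big)=\varphi(a)+H(\nu|\nu^a),\qquad\nu\in\Mod,
\end{equation}
and $\varphi'(a)=x+H(\nu^a|q)-H(\nu^a|\P)$. Taking $\nu=\nu^a$ at a maximizer of $\varphi$ over $[0,1]$ shows that
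\begin{equation}\label{eq:chernoff}
\inf_{\nu\in\Mod}\max\{H(\nu|\P),\,x+H(\nu|q)\}=\max_{a\in[0,1]}\varphi(a).
\end{equation}
Integrating \eqref{eq:mix} shows that the value is the same for scenarios with time-averaged entropies.

\begin{proof}[Proof of Theorem~\ref{T:complete}]
By completeness and Propositions~\ref{P:crs} and \ref{P:gamma}, $\gamma(\nu)=H(\nu)$ and $\rho(w)=\log\E_\Q[\e^{-\ell_w}]$. Hence \eqref{eq:DV} gives
\[
\int H(\nu|\P_\theta)\,w(\d\theta)-\rho(w)=H(\nu)+\E_\nu[-\ell_w]-\rho(w)\le2\gamma(\nu).
\]
It follows that $\sigma_r(s,\bnu)\le\sigma_r(0,\bnu)+\int_0^s\gamma(\nu_u)\d u$, so the supremum in \eqref{eq:G} is attained at $s=0$.

The number $x^*=\sigma_{r^*}(0,\bnu)$ does not depend on $\bnu$. By \eqref{eq:chernoff} with $q=\Q$, we have $r^*(\theta)=\Gamma r^*(\theta)=\tau_\theta(x^*)$, so $x^*$ solves \eqref{eq:scalar}. The solution is unique because the right-hand side is $1$-Lipschitz in $x$.

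The choice $a=1$ shows that $r^*\ge x^*$. Suppose that $\min r^*>x^*$. Then for no $\theta$ is $a=1$ a maximizer, so $x^*+\E_\Q[\ell_\theta]<0$ for all $\theta$ by concavity. Jensen's inequality gives $\rho(w)\ge-\E_\Q[\ell_w]>x^*$. Now \eqref{eq:scalar} yields $2x^*\ge\min r^*+x^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cover}]
Fix $\P\in\Mod$ and $q\in\Mart$, and apply Theorem~\ref{T:main} to the family $\{\P,q\}$. We have $r^*(q)=\rho(\delta_q)=0$ and $\gamma\le H(\cdot|q)$. Hence $G_{r^*}(\nu)\le H(\nu|q)$ for every constant scenario $\nu$, and $r^*(\P)$ is bounded by \eqref{eq:chernoff} with $x=0$. Minimizing over $q$ proves the first claim.

The rule \eqref{eq:cover} never loses more than $1$, so it is admissible and safe. Write $\chi=\chi(\P)$. By \eqref{eq:chernoff} and Proposition~\ref{P:gamma}, every model satisfies $H(\nu|\P)\ge\chi$ or $\gamma(\nu)\ge\chi$.

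Fix $\eps\in(0,1)$ and put $L=2\chi+\log\E_\Q[z_\P^2]+1$. Take $\Lambda_0$ from Lemma~\ref{L:finite} for the level $L+1$. Apply Lemma~\ref{L:cells} to $\log z_\P$ and $(y_\lambda)_{\lambda\in\Lambda_0}$, with $n=T$ large. A cell whose model has $H(\nu|\P)\ge\chi$ has $\P$-probability at most $\e^{-T(\chi-2\eps)}$. On any other cell,
\[
W_T+1\ge\e^{T(\chi-2\eps)}/T\ge b:=\e^{T(\chi-3\eps)} .
\]
By the Cauchy--Schwarz inequality, the complement of all cells has $\P$-probability at most $\e^{-T\chi}$. Hence $b\,\P[W_T+1<b]\to0$, and \eqref{eq:V} gives $1+2V^\P(W_T+1)\ge b$ for large $T$. Since $V^\P(W_T+1)=V^\P(W_T)+1$ and $\eps$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:MV}]
Put $\mu_\theta=\E_\theta[W_T]\ge V^\theta_{\MV}(W_T)$. One has
\[
V^\theta(W_T/2)\ge V^\theta_{\MV}(W_T/2)=\tfrac14\big(\mu_\theta+V^\theta_{\MV}(W_T)\big).
\]
So the halved rule is safe, and Theorem~\ref{T:main}\ref{T:main.2} gives $\mu_{\theta_0}\le\e^{T\min r^*+o(T)}$ at a minimizer $\theta_0$ of $r^*$.

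Fix $\theta\in\Theta$ and $\eps>0$. The affinity $\E_\Q[\e^{(\ell_{\theta'}+\ell_{\theta''})/2}]$ is continuous on $\Theta^2$ and equals $1$ on the diagonal. As $\Theta$ is connected, there is a chain $\theta_0,\dots,\theta_n=\theta$ in which neighbours have affinity at least $\e^{-\eps}$. For neighbours $\theta',\theta''$, integrate
\[
|\mu_{\theta'}-\mu_{\theta''}|\le|W_T-\mu_{\theta'}|+|W_T-\mu_{\theta''}|
\]
against the geometric mean of their densities on $\mathscr F_T$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hcr}
\e^{-\eps T}|\mu_{\theta'}-\mu_{\theta''}|\le\Var_{\theta'}(W_T)^{1/2}+\Var_{\theta''}(W_T)^{1/2}.
\end{equation}
Let $a_T=1+\max_iV^{\theta_i}_{\MV}(W_T)^-=\e^{o(T)}$ and $u_i=(\mu_{\theta_i}+a_T)^{1/2}\ge1$. Then $\Var_{\theta_i}(W_T)\le2u_i^2$, and \eqref{eq:hcr} yields $|u_{i+1}-u_i|\le\sqrt2\,\e^{\eps T}$. Consequently
\[
V^\theta_{\MV}(W_T)\le u_n^2\le\big(u_0+n\sqrt2\,\e^{\eps T}\big)^2 ,
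\]
whose exponential rate is at most $\max\{\min r^*,2\eps\}$. Let $\eps\downarrow0$. The last assertion of the theorem follows from Corollary~\ref{C:1}.
\end{proof}

\end{document}
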